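# A SUBEXPONENTIAL BICRITERIA APPROXIMATION SCHEME FOR SYMMETRIC NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that Bregman gradient steps started from sparse random points give a global approximation for symmetric nonnegative matrix factorization (SymNMF). For every symmetric matrix $M$, our randomized method returns a nonnegative factor with $O(r/\varepsilon^2)$ columns whose Frobenius error exceeds the best error with $r$ columns by at most $\varepsilon\|M\|$. Its arithmetic cost is $\exp(\tilde O(\sqrt r/\varepsilon^2))$ times the size of the input. For fixed $\varepsilon$, the cost is polynomial in $r$ when some optimal factor has a bounded number of nonzero entries per row. We then prove that, under the randomized Exponential Time Hypothesis, $\sqrt r$ cannot be replaced by a smaller power of $r$, whatever the number of columns and the power of $1/\varepsilon$ in the exponent. This lower bound uses accuracies that are polynomially small in $r$. The $\sqrt r$ upper bound also holds for nonsymmetric factorization.

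## 1. INTRODUCTION

Given a symmetric matrix $M\in\mathbf S_n$ and a target rank $r$, Symmetric Nonnegative Matrix Factorization is the problem

$$\begin{array}{ll}\text{minimize} & f(X)\triangleq\frac12\|M-XX^T\|^2\\ \text{subject to} & X\ge0\end{array}\tag{SymNMF}$$

in the variable $X\in\mathbb R^{n\times r}$. We write $\mathrm{OPT}_r(M)$ for the smallest value of $\|M-XX^T\|$. When $M$ holds similarities between data points, the columns of $X$ describe possibly overlapping clusters [Kuang et al., 2015]. The nonsymmetric problem (NMF) approximates a rectangular matrix by $UV^T$ with $U,V\ge0$.

**Solving SymNMF.** Known guarantees are of two kinds.

*Local solvers.* Projected gradient methods [Kuang et al., 2015], coordinate descent [Vandaele et al., 2016] and penalty methods [Zhu et al., 2018] aim at stationary points. Dragomir et al. [2019] apply the Bregman gradient method NoLips of Bauschke et al. [2017] with a quartic kernel, and prove that it converges to such a point. These results do not compare the limit with the global optimum.

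*Global algorithms.* Exact optimization is out of reach. Testing whether $M=XX^T$ for some $X\ge0$ is NP-hard [Dickinson & Gijben, 2014], and so is (SymNMF) with $r=2$ [Vandaele, 2026]. Exact NMF can be decided in time $n^{O(r^2)}$ [Moitra, 2016], but not in time $n^{o(r)}$ under the Exponential Time Hypothesis (ETH) [Arora et al., 2012].

The approximation result closest to ours is also due to Arora et al. [2012]. If a matrix has an NMF of inner dimension $r$ and relative error $\varepsilon$, they find one of the same inner dimension and relative error $O(r^{1/4}\sqrt\varepsilon)$, in time $2^{\mathrm{poly}(r\log(1/\varepsilon))}\mathrm{poly}(n)$. Polynomial algorithms are known under additional structure, such as anchor words [Arora et al., 2012] or exact orthogonality constraints [Charikar & Hu, 2021].

**Contributions.** We study the cost of finding $X\ge0$, possibly with more than $r$ columns, such that

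$$\|M-XX^T\|\le\mathrm{OPT}_r(M)+\varepsilon\|M\|.\tag{1}$$

Our starting point is the discussion in Dragomir et al. [2019, Section 6]. They note that solutions tend to have nearly orthogonal columns, and that $\|X\|^2$ and $\|X^TX\|$ can differ by a factor $\sqrt r$. They use these facts to motivate larger step sizes. We show that the same two facts govern the global complexity of the problem, through a number $\kappa(Z)\in[1,\sqrt r]$ that we call the overlap of a factor $Z$. It equals $1$ for orthogonal columns, and it never exceeds the largest number of nonzero entries in a row.

- If some optimal factor has overlap at most $\kappa$, a randomized gradient method reaches (1) with $O(r/\varepsilon^2)$ columns, at a cost of $(2r/\varepsilon)^{O(\kappa/\varepsilon^2)}$ times the size of the input (Corollary 3.6). The choice $\kappa=\sqrt r$ is valid for every $M$. For bounded $\kappa$ and fixed $\varepsilon$ the cost is polynomial, with no anchor words and no noise model.
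- Under the randomized ETH, no algorithm reaches (1) in time $\exp(O(r^a\varepsilon^{-A}))\,\mathrm{poly}(n)$ with $a<1/2$, for any $A$ (Theorem 5.1). This holds for nonnegative $M$ and any number of output columns.
- The $\sqrt r$ upper bound extends to NMF, again with $O(r/\varepsilon^2)$ columns (Theorem 4.1).

To our knowledge, no such guarantee with a subexponential dependence on $r$ was known for either problem on arbitrary data.

Several of our tools are classical. Adding one column at a time is a greedy scheme in the sense of Jones [1992]. Bach [2013] studies such schemes for structured factorizations, where the difficulty lies in finding the next column. Our seeds combine Maurey's empirical method [Pisier, 1981] with length-squared sampling [Frieze et al., 2004]. Sparse samples have been used for nonconvex quadratic problems by Bomze & de Klerk [2002], Alon et al. [2013] and Barman [2015]. Barak et al. [2017] obtain a square-root exponent for a different problem, best separable state, by sum-of-squares methods. What is new in our upper bound is that seeds of size $O(\sqrt r/\varepsilon^2)$ suffice once their errors are summed over the columns of a nonnegative factor.

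**Outline.** Section 2 analyzes a generic greedy scheme. Section 3 implements it for SymNMF, and Section 4 treats variants. The lower bound is proved in Section 5 and Appendix A. Section 6 discusses the limits of these results.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\Pi_+$ for the entrywise positive part. The columns of $Z$ are $z_1,z_2,\dots$, and $[b]=\{1,\dots,b\}$. A matrix is *completely positive* if it equals $ZZ^T$ for some $Z\ge0$. Such matrices form a closed convex cone. Upper bounds count arithmetic operations on real numbers, square roots included, and $\tilde O$ hides logarithmic factors in $r/\varepsilon$.

## 2. GENERIC GREEDY SCHEME

Consider approximations $Y_0=0,Y_1,\dots,Y_K$ of a matrix $M$, with residuals $R_k=M-Y_k$. Suppose that they are optimally scaled and that step $k$ makes progress $\theta_k\in[0,1]$, in the sense that

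$$\langle R_k,Y_k\rangle=0\quad(k\le K),\qquad\|R_{k+1}\|^2\le(1-\theta_k^2)\|R_k\|^2\quad(k<K).\tag{2}$$

The following form of the usual greedy analysis states what we need from each step.

**Lemma 2.1.** *Assume (2). Let $\delta\ge0$, and let $Y^\star$ satisfy*

$$\langle R_k,Y^\star\rangle\le(2\sqrt r\,\theta_k+\delta)\,\|R_k\|\,\|Y^\star\|\qquad\text{for all }k<K.\tag{3}$$

*Then, for $1\le k\le K$,*

$$\|R_k\|\le\|M-Y^\star\|+\big(2\sqrt{r/k}+\delta\big)\|M\|.\tag{4}$$

*If moreover $\langle M-Y^\star,Y^\star\rangle=0$, then*

$$\|Y_k\|\ge\frac{\|Y^\star\|-\delta\|M\|}{1+2\sqrt{r/k}}.\tag{5}$$

**Proof.** We may assume $\|M\|=1$. Since (3) is homogeneous in $Y^\star$, we may replace $Y^\star$ by the projection of $M$ on the ray $\mathbb R_+Y^\star$. Then $\langle M,Y^\star\rangle=\|Y^\star\|^2\le1$.

The sequence $g_j=\|R_j\|-\|M-Y^\star\|-\delta$ is nonincreasing. Suppose that $g_k>0$, and let $j<k$. By (2),

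$$\|R_j\|^2=\langle R_j,M\rangle\le\|R_j\|\,\|M-Y^\star\|+\langle R_j,Y^\star\rangle,$$

so (3) gives $g_j\le2\sqrt r\,\theta_j$. As $\|R_j\|\ge g_j$, we get

$$g_{j+1}\le g_j-\tfrac12\theta_j^2\|R_j\|\le g_j\Big(1-\frac{g_j^2}{8r}\Big).$$

Hence $g_{j+1}^{-2}\ge g_j^{-2}+1/(4r)$, and summing over $j<k$ proves (4).

Next, $\|Y_j\|^2=1-\|R_j\|^2$, so that $\|Y_{j+1}\|^2\ge\|Y_j\|^2+\theta_j^2\|R_j\|^2$. For $j<k$ we also have $\langle R_j,Y^\star\rangle\ge\|Y^\star\|(\|Y^\star\|-\|Y_k\|)$. By (3), this gives

$$2\sqrt r\,\theta_j\|R_j\|\ge\|Y^\star\|-\|Y_k\|-\delta.$$

Summing the squares of the left-hand sides yields $2\sqrt{r/k}\,\|Y_k\|\ge\|Y^\star\|-\|Y_k\|-\delta$, which is (5). ■

The best column to add would maximize $x^TR_kx$ over nonnegative unit vectors, an NP-hard problem. Condition (3) asks for less: the new column only has to compete with the columns of a good factor on average.

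## 3. SEEDED NOLIPS FOR SYMNMF

We begin with the quantity that controls this average.

**Definition 3.1** (Overlap)**.** *The overlap of a nonzero matrix $Z\ge0$ is*

$$\kappa(Z)\triangleq\frac{\big\|\sum_j\|z_j\|\,z_j\big\|^2}{\|Z^TZ\|^2}=\frac{\sum_{j,l}\|z_j\|\,\|z_l\|\,\langle z_j,z_l\rangle}{\sum_{j,l}\langle z_j,z_l\rangle^2}.$$

*We set $\kappa(0)=1$.*

**Proposition 3.2.** *Let $Z\ge0$ be nonzero, of rank at most $r$. Let $\bar Z$ consist of its nonzero columns scaled to unit length, and let $w$ be the largest number of nonzero entries in a row. Then*

$$\|Z\|^2\le\sqrt r\,\|Z^TZ\|,\qquad1\le\kappa(Z)\le\sqrt r,\qquad\kappa(Z)\le\|\bar Z\|_2^2\le w.$$

**Proof.** Put $G=Z^TZ$. It has at most $r$ nonzero eigenvalues, so $\|Z\|^2=\operatorname{Tr}G\le\sqrt r\|G\|$. The bound $\kappa\ge1$ follows from $0\le\langle z_j,z_l\rangle\le\|z_j\|\|z_l\|$.

The numerator of $\kappa(Z)$ is at most $\|G\|_2\operatorname{Tr}G\le\sqrt r\|G\|^2$. It is also at most $\|\bar Z\|_2^2\sum_j\|z_j\|^4\le\|\bar Z\|_2^2\|G\|^2$. Finally, the Cauchy–Schwarz inequality in each row gives $\|\bar Zv\|^2\le w\sum_{i,j}\bar Z_{ij}^2v_j^2=w\|v\|^2$. ■

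**Random seeds.** Let $R$ be a matrix, possibly rectangular, with $\|R\|=1$. Let $c_i=\|Re_i\|$ be its column norms, so that $\|c\|=1$ and $\|Rz\|\le\langle c,z\rangle$ for $z\ge0$. A *seed of size $m$* is the random vector

$$y=\frac1m\sum_{t=1}^m\frac{e_{i_t}}{c_{i_t}},$$

where the indices $i_t$ are independent and take the value $i$ with probability $c_i^2$. Note that $\|Ry\|\le1$.

**Lemma 3.3.** *If $z\ge0$ and $\langle c,z\rangle=1$, then $\|R(y-z)\|^2\le2/m$ with probability at least $\frac14\|z\|^{-2m}$.*

**Proof.** Let $\mathcal E$ be this event, and let $\mathbb P$ be the law of the indices. Let $\tilde{\mathbb P}$ be the law under which they take the value $i$ with probability $c_iz_i$ instead.

Under $\tilde{\mathbb P}$, the vector $Ry$ is an average of $m$ independent unit vectors with mean $Rz$. Its mean squared deviation is at most $1/m$, so $\tilde{\mathbb P}(\mathcal E)\ge1/2$ by Markov's inequality. The Cauchy–Schwarz inequality then gives

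$$\frac14\le\tilde{\mathbb P}(\mathcal E)^2\le\mathbb P(\mathcal E)\Big(\sum_{i:\,c_i>0}\frac{(c_iz_i)^2}{c_i^2}\Big)^m\le\mathbb P(\mathcal E)\,\|z\|^{2m}.\qquad■$$

**A Bregman step from a seed.** A seed approximates $z$ only through its image under $R$. We therefore choose a geometry in which nothing else matters. Let $R$ be symmetric, fix a scale $\sigma\in(0,1]$, and define

$$q(x)=\sigma\|x\|^2-x^TRx,\qquad h(x)=\frac1{2\sigma}\|(R-\sigma I)x\|^2+\frac\sigma2\|x\|^2.$$

We look for $x\ge0$ with $q(x)<0$. The function $h(x)-q(x)=\|Rx\|^2/(2\sigma)$ is convex, which means that $q$ is $1$-smooth relative to $h$. Writing $D_h$ for the Bregman divergence of $h$, the NoLips step from $y$ minimizes over $x\ge0$ the model

$$\varphi_y(x)\triangleq q(y)+\langle\nabla q(y),x-y\rangle+D_h(x,y)=q(x)+\frac1{2\sigma}\|R(x-y)\|^2.\tag{6}$$

Its Hessian $\sigma^{-1}(R-\sigma I)^2+\sigma I$ has eigenvalues in $[\sigma,5/\sigma]$.

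A *trial at scale $\sigma$* draws a seed $y$ and runs $T=\lceil5\sigma^{-2}\ln(m+1)\rceil$ projected gradient iterations on $\varphi_y$. These start from $0$ and use the step size $\sigma/5$. The trial returns the last iterate.

**Proposition 3.4.** *Suppose that some $z\ge0$ violates the inequality*

$$z^TRz\le\sigma\|z\|^2+\frac2{\sigma m}\langle c,z\rangle^2.\tag{7}$$

*Then, with probability at least $\sigma^{2m}/4$, a trial at scale $\sigma$ returns $x\ge0$ such that $x^TRx>\sigma\|x\|^2$.*

**Proof.** Since $Rz\ne0$, we can scale $z$ so that $\langle c,z\rangle=1$. Then $\sigma\|z\|^2<\|z\|\,\|Rz\|\le\|z\|$, hence $\|z\|<1/\sigma$. By Lemma 3.3, we have $\|R(y-z)\|^2\le2/m$ with probability at least $\sigma^{2m}/4$. In that case (6) gives

$$\varphi^\star\triangleq\min_{x\ge0}\varphi_y(x)\le\varphi_y(z)<-\frac2{\sigma m}+\frac1{\sigma m}=-\frac1{\sigma m}.$$

On a $\mu$-strongly convex function with $L$-Lipschitz gradient, a projected gradient iteration with step $1/L$ multiplies the objective gap by at most $1-\mu/L$. Here $\mu/L=\sigma^2/5$, so $T$ iterations multiply it by at most $1/(m+1)$. As $\varphi_y(0)\le1/(2\sigma)$, the output satisfies

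$$q(x)\le\varphi_y(x)\le\frac{\varphi_y(0)+m\varphi^\star}{m+1}\le\frac1{m+1}\Big(\frac1{2\sigma}-\frac1\sigma\Big)<0.\qquad■$$

Algorithm 1 repeats these trials over a range of scales and keeps the best column.

**Algorithm 1** Seeded NoLips for SymNMF

```
Input: Symmetric M, rank r, seed size m, width K,
       accuracy ε in (0,1], failure probability η in (0,1).
Let Λ be the set of numbers 1, 1/2, 1/4, ... larger than ε/(2√r).
Set J = ⌈4 (4r/ε²)^m ln(K|Λ|/η)⌉ and let X have no columns.
for k = 0, ..., K−1 do
    Set ρ = ‖M − XXᵀ‖ and R = (M − XXᵀ)/ρ.
        (If ρ = 0, keep X for all remaining steps.)
    For each σ in Λ, run J independent trials at scale σ.
    Normalize the nonzero outputs and let x maximize xᵀRx among them.
        (Take x = 0 if there are none.)
    Set θ_k = max(xᵀRx, 0) and append the column √(θ_k ρ) x to X.
    Optional: run any method that keeps X ≥ 0 and does not increase f.
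    Multiply X by the nonnegative scalar that minimizes f.
    Set X_{k+1} = X.
end for
Output: X_1, ..., X_K.
```

*Remark.* The optional step can be NoLips with the quartic kernel of Dragomir et al. [2019], or any other monotone local solver. Its cost is not counted below.

**Complexity.** Let $p$ be the number of stored entries of $M$. A product with $R$ costs $O(p+nK)$ operations. The column norms of $R$ follow from those of $M$ and from $MX$ and $X^TX$, in $O(pK+nK^2)$ operations. Each trial takes $O(r\varepsilon^{-2}\log(m+1))$ products. The total cost is therefore

$$(2r/\varepsilon)^{O(m)}\,K^{O(1)}\,(p+n)\log(2/\eta).\tag{8}$$

**Convergence.** We now show that the iterates compete with every nonnegative factor at once.

**Theorem 3.5.** *Let $M\in\mathbf S_n$ be arbitrary. With probability at least $1-\eta$, the following holds for all $1\le k\le K$ and all $Z\ge0$ with $n$ rows and rank at most $r$:*

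$$\|M-X_kX_k^T\|\le\|M-ZZ^T\|+\Big(2\sqrt{\frac rk}+4\sqrt{\frac{\kappa(Z)}m}+\varepsilon\Big)\|M\|.$$

**Proof.** Put $Y_k=X_kX_k^T$. Appending the new column multiplies the squared error by $1-\theta_k^2$, and the remaining operations do not increase it. The rescaling ensures that $\langle R_k,Y_k\rangle=0$. Thus (2) holds, with $\theta_k=0$ if $R_k=0$.

Fix a step $k$ and a scale $\sigma\in\Lambda$, and condition on the previous steps. Suppose that (7) fails for some $z\ge0$. Since $\sigma^{-2}\le4r/\varepsilon^2$, Proposition 3.4 shows that $\theta_k>\sigma$, except with probability $\eta/(K|\Lambda|)$. By a union bound, with probability at least $1-\eta$, inequality (7) holds at every step $k$, for all $z\ge0$ and all $\sigma\in\Lambda$ with $\sigma\ge\theta_k$. We work on this event.

Take $z\ge0$ with $\langle c,z\rangle>0$, and set $t=\langle c,z\rangle/(\sqrt m\|z\|)\le1$. Let $\sigma$ be the smallest element of $\Lambda$ that is at least $\max(t,\theta_k)$. Since $\min\Lambda\le\varepsilon/\sqrt r$, we have $t\le\sigma\le2t+2\theta_k+\varepsilon/\sqrt r$. Inserting these bounds in (7) gives

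$$z^TRz\le\Big(2\theta_k+\frac\varepsilon{\sqrt r}\Big)\|z\|^2+\frac4{\sqrt m}\,\|z\|\,\langle c,z\rangle.\tag{9}$$

This also holds when $\langle c,z\rangle=0$, because then $Rz=0$.

We now sum (9) over the columns of $Z$. As $\|c\|=1$,

$$\sum_j\|z_j\|\,\langle c,z_j\rangle\le\Big\|\sum_j\|z_j\|\,z_j\Big\|=\sqrt{\kappa(Z)}\,\|ZZ^T\|.$$

Together with Proposition 3.2, this yields

$$\langle R,ZZ^T\rangle\le\Big(2\sqrt r\,\theta_k+\varepsilon+4\sqrt{\kappa(Z)/m}\Big)\|ZZ^T\|.$$

This is (3) with $Y^\star=ZZ^T$ and $\delta=\varepsilon+4\sqrt{\kappa(Z)/m}$. Lemma 2.1 concludes the proof. ■

**Corollary 3.6.** *Suppose that some minimizer of (SymNMF) has overlap at most $\kappa$, which is always true for $\kappa=\sqrt r$. Take $K=\lceil4r/\varepsilon^2\rceil$ and $m=\lceil16\kappa/\varepsilon^2\rceil$. With probability at least $1-\eta$, Algorithm 1 returns a factor with at most $K$ columns such that*

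$$\|M-X_KX_K^T\|\le\mathrm{OPT}_r(M)+3\varepsilon\|M\|.$$

*It uses $(2r/\varepsilon)^{O(\kappa/\varepsilon^2)}(p+n)\log(2/\eta)$ operations.*

**Proof.** Combine Theorem 3.5, Proposition 3.2 and (8). ■

## 4. VARIANTS

4.1. **No extra columns.** For an optimally scaled factor, $\|XX^T\|^2=\|M\|^2-\|M-XX^T\|^2$ is the part of $\|M\|^2$ that $X$ explains. Let $Z$ be a minimizer as in Corollary 3.6. It is optimally scaled, so (5) applies on the same event, and $k=r$ gives

$$\|X_rX_r^T\|\ge\tfrac13\big(\|ZZ^T\|-2\varepsilon\|M\|\big).$$

Thus the $r$-th iterate, which has at most $r$ columns, is a constant-factor approximation for this quantity, up to the additive term.

4.2. **Projection on the completely positive cone.** Theorem 3.5 restricts the rank of $Z$, not its number of columns. With $r=n$, Algorithm 1 therefore finds a completely positive matrix whose distance to $M$ is within $\varepsilon\|M\|$ of the minimum, in $\exp(\tilde O(\sqrt n/\varepsilon^2))$ operations.

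4.3. **Nonsymmetric factorization.** For NMF, the Bregman step is replaced by two explicit updates. We sample from the rows as well as from the columns.

**Theorem 4.1.** *Let $M\in\mathbb R^{n\times n'}$ have $p$ stored entries, and let $\varepsilon,\eta\in(0,1)$. A randomized algorithm finds $U,V\ge0$ with at most $\lceil4r/\varepsilon^2\rceil$ columns such that, with probability at least $1-\eta$,*

$$\|M-UV^T\|\le\|M-WZ^T\|+3\varepsilon\|M\|\qquad\text{for all }W\in\mathbb R_+^{n\times r},\ Z\in\mathbb R_+^{n'\times r}.$$

*It uses $(2r/\varepsilon)^{O(\sqrt r/\varepsilon^2)}(p+n+n')\log(2/\eta)$ operations.*

**Proof.** Set $K=\lceil4r/\varepsilon^2\rceil$, $m=\lceil9\sqrt r/\varepsilon^2\rceil$ and $\sigma=\varepsilon/\sqrt r$. At each step, let $R$ be the normalized residual, with column norms $c$ and row norms $c'$.

A trial draws a seed $y$ and forms $u=\Pi_+(Ry)$ and $v=\Pi_+(R^Tu)$. Its score is $u^TRv/(\|u\|\|v\|)$, or $0$ if $u$ or $v$ vanishes. Run $\lceil4\sigma^{-2m}\ln(2K/\eta)\rceil$ trials on $R$ and as many on $R^T$. Add the best multiple of the rank-one term with the highest score $\theta_k$, then rescale. This ensures (2), and the cost is bounded as in (8).

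Let $\theta^\star$ be the maximum of $(\|\Pi_+(Rz)\|-3/\sqrt m)/\|z\|$ over the vectors $z\ge0$ supported on $\{i:c_i>0\}$ with $\langle c,z\rangle=1$. Suppose that $\theta^\star>\sigma$. A maximizer $z$ then has $\|z\|\le1/\sigma$. By Lemma 3.3, except with probability $\eta/(2K)$, some seed satisfies $\|R(y-z)\|\le\sqrt{2/m}$. For this seed $u\ne0$, and $\bar u=u/\|u\|$ satisfies

$$\bar u^TRz\ge\|\Pi_+(Ry)\|-\sqrt{2/m}\ge\|\Pi_+(Rz)\|-3/\sqrt m.$$

Its score is $\|\Pi_+(R^T\bar u)\|\ge\bar u^TRz/\|z\|\ge\theta^\star$. In either case $\theta^\star\le\theta_k+\sigma$.

The same argument applies to $R^T$. Hence, with probability at least $1-\eta$, at every step and for all $w,z\ge0$,

$$w^TRz\le(\theta_k+\sigma)\|w\|\|z\|+\frac3{\sqrt m}\min\big\{\|w\|\langle c,z\rangle,\ \|z\|\langle c',w\rangle\big\}.$$

Let $Y^\star=WZ^T$. Nonnegativity gives $\sum_j\|w_j\|^2\|z_j\|^2\le\|Y^\star\|^2$, hence $\sum_j\|w_j\|\|z_j\|\le\sqrt r\|Y^\star\|$. Bound each minimum by the geometric mean of its two terms. By the Cauchy–Schwarz inequality, the sum of these minima over $j$ is at most

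$$\Big(\sum_j\|w_j\|\|z_j\|\Big)^{1/2}\big(c'^TY^\star c\big)^{1/2}\le r^{1/4}\|Y^\star\|.$$

So (3) holds with $\delta=2\varepsilon$, and Lemma 2.1 applies. ■

## 5. LOWER BOUND

We now show that the power $1/2$ of the rank is optimal for SymNMF. We use ETH in the following form: satisfiability of 3CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [Impagliazzo et al., 2001]. The randomized ETH says the same of bounded-error algorithms.

**Theorem 5.1.** *Let $0\le a<1/2$ and $A\ge0$. Suppose that an algorithm, given a rational nonnegative $M\in\mathbf S_n$, the rank $r=n$ and a rational $\varepsilon\in(0,1)$, returns with probability at least $1/2$ a rational $X\ge0$ satisfying (1), with any number of columns. If its running time is*

$$\exp\big(O(r^a\varepsilon^{-A})\big)\cdot\mathrm{poly}(\text{input size}),$$

*then the randomized ETH is false. If the algorithm is deterministic, then ETH is false.*

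In particular, the power of $n$ in Section 4.2 is optimal in the same sense.

Usual encodings of satisfiability produce a single nonnegative vector on which a quadratic form is positive. Such a witness has a negligible correlation with the form in Frobenius norm. The next result spreads the witness over many nearly orthogonal copies, and roughly squares the dimension in doing so.

**Proposition 5.2.** *For every integer $\ell\ge2$ there are constants $c_0,C>0$ and a polynomial-time reduction with the following properties. It maps a 3CNF formula with $N\ge3$ clauses to an integer $b$ with $b^\ell\le CN(\log N)^C$ and a rational matrix $H\in\mathbf S_n$ with $n\le Cb^{2\ell+4}$ and $\|H\|\le1$, such that:*

(1) *If the formula is satisfiable, some completely positive $Y^\star$ has $\|Y^\star\|\le1$ and $\langle H,Y^\star\rangle\ge c_0b^{-12}$.*

(2) *Otherwise, $x^THx\le0$ for all $x\ge0$.*

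**Proof.** See Appendix A. ■

The matrix $H$ has entries of both signs. We reduce to nonnegative inputs by an iteration of perceptron type.

**Proof of Theorem 5.1.** Choose $\ell\ge2$ such that $2a\ell+50+48A\le\ell-1$, and apply Proposition 5.2. We may take $c_0\le1$ rational. Set

$$\gamma=c_0b^{-12},\qquad\varepsilon=(\gamma^2/48)^2,\qquad r=\lceil n/\varepsilon^2\rceil.$$

Let $\mathcal P$ be the projection on the completely positive cone of order $n$. We first show that the algorithm approximates $\mathcal P(M)$ for any nonnegative $M\in\mathbf S_n$.

Write $\mathcal P(M)=\tau\,\mathbb E[ww^T]$, where $w\ge0$ is a random unit vector and $\tau=\operatorname{Tr}\mathcal P(M)\le\sqrt n\|M\|$. The average of $r$ independent copies of $\tau ww^T$ has mean squared error at most $\tau^2/r$. Hence $\mathrm{OPT}_r(M)\le\|M-\mathcal P(M)\|+\varepsilon\|M\|$.

Pad $M$ with zeros to order $r$, run the algorithm, and delete the added rows from its output. This gives a completely positive $Y$ with $\|M-Y\|\le\|M-\mathcal P(M)\|+2\varepsilon\|M\|$. By the projection inequality,

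$$\|Y-\mathcal P(M)\|^2\le\|M-Y\|^2-\|M-\mathcal P(M)\|^2\le8\varepsilon\|M\|^2.\tag{10}$$

Repeating the call and keeping the best output makes the failure probability as small as needed.

Now start from $Y_0=0$, and do the following for $t=0,\dots,\lfloor4/\gamma^2\rfloor$.

- Accept the formula if $\langle H,Y_t\rangle>0$.
- Otherwise, form $\tilde M_t=\Pi_+(Y_t+\gamma H)$, and reject if $\|\tilde M_t\|>2$.
- Round the entries of $\tilde M_t$ down to $O(\log(n/\gamma))$ bits, to get $M_t\ge0$ with $\|M_t-\tilde M_t\|\le\gamma^2/8$.
- Let $Y_{t+1}$ be the approximation (10) of $\mathcal P(M_t)$.

Reject if the loop ends. An unsatisfiable formula is never accepted, because every $Y_t$ is completely positive.

Suppose that the formula is satisfiable. Put $E_t=\|Y_t-Y^\star\|$, so that $E_0\le1$. If $E_t\le1$ and $\langle H,Y_t\rangle\le0$, then

$$\|\tilde M_t-Y^\star\|^2\le\|Y_t+\gamma H-Y^\star\|^2\le E_t^2-\gamma^2.$$

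Thus $\|\tilde M_t\|\le2$ and $\|\tilde M_t-Y^\star\|\le E_t-\gamma^2/2$. The map $\mathcal P$ is nonexpansive and fixes $Y^\star$, and the error in (10) is at most $6\sqrt\varepsilon=\gamma^2/8$. It follows that $E_{t+1}\le E_t-\gamma^2/4$. Since $E_t\ge0$, the formula is accepted before the loop ends.

The procedure makes polynomially many calls, on inputs of polynomial size. We have $\varepsilon^{-1}=O(b^{48})$ and $r=O(b^{2\ell+100})$, so that

$$r^a\varepsilon^{-A}=O\big(b^{2a\ell+50+48A}\big)=O(b^{\ell-1})=o(N).$$

The total running time is $2^{o(N)}$. ■

## 6. DISCUSSION

The bound $\kappa(Z)\le\sqrt r$ is attained, up to a constant, when many clusters meet each other in small sets. For the incidence matrix of a projective plane of order $w$, we have $r=w^2+w+1$ and $Z^TZ=wI+\mathbf 1\mathbf 1^T$. Hence $\kappa(Z)=(w+1)^2/(2w+1)$, which is about $\sqrt r/2$. The random witnesses of Appendix A follow the same pattern: they are large sets with small pairwise intersections. Clusters with bounded overlap lie at the other end of this scale.

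Our results have several limits.

- The scheme uses extra columns. With $r$ columns we only prove the bound of Section 4.1.
- The error is additive in $\|M\|$. It is informative when a matrix of rank $r$ explains a sizeable part of $M$, which can fail for very sparse graphs.
- Theorem 5.1 uses $\varepsilon\approx r^{-\beta}$, where $\beta>0$ can be made arbitrarily small. It does not determine the complexity for fixed $\varepsilon$, and it does not cover NMF.
- The number of trials in Algorithm 1 is a worst-case bound, too large for practical use. We make no claim about the performance of the method with fewer trials.

## 7. CONCLUSION

We gave a global guarantee for a gradient method on SymNMF, with additive error and $O(r/\varepsilon^2)$ columns. The method takes Bregman steps from sparse random seeds and can be combined with any monotone local solver. For fixed accuracy, its cost is polynomial when an optimal factor has bounded overlap, and $\exp(\tilde O(\sqrt r))$ times the input size in general. Under the randomized ETH, no scheme whose exponent is polynomial in $1/\varepsilon$ can lower this power of $r$.

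## APPENDIX A. PROOF OF PROPOSITION 5.2

We place a constraint system on a grid, and attach to each grid point a random key that neighboring points almost share. The keys make the witnesses nearly orthogonal. Tests on triangles and squares prevent them from hiding inconsistent assignments.

Routing constraints through a network is a standard device [Polishchuk & Spielman, 1994]. The decoding combines Cheeger-type thresholding with propagation from a base point, in the spirit of the study of near coverings by Dinur & Meshulam [2022]. Throughout, $C$ denotes constants that may depend on $\ell$ but not on the formula.

**Setup.** We use the quasi-linear PCP theorem and the preprocessing lemma of Dinur [2007], in the following form. There are absolute constants $d$ and $\rho>0$, and a fixed finite alphabet, for which a 3CNF formula with $N$ clauses can be transformed in polynomial time into a system of constraints with these properties:

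- There are $N'\le N(\log N)^{O(1)}$ variables, and each constraint involves at most two of them.
- Each variable occurs in at least one and at most $d$ constraints.
- If the formula is satisfiable, so is the system. Otherwise, every assignment violates at least a fraction $\rho$ of the constraints.

Set $b=\max(3,\lceil N'^{1/\ell}\rceil)$ and $s=b^\ell$, so that $N'\le s\le3^\ell N'$. The elements of $[b]^\ell$ are called *points*. Two points are *adjacent* if they differ in exactly one coordinate. Give each variable a distinct point as its *home*.

We recall the routing argument of Beneš [1965]. For any permutation $\pi$ of the points, one can move every $u$ to $\pi(u)$ in $2\ell-1$ steps, each changing at most one coordinate, so that the walks occupy distinct points at all times. This is clear for $\ell=1$. For $\ell>1$, join the last $\ell-1$ coordinates of $u$ to those of $\pi(u)$. This defines a $b$-regular bipartite multigraph, which has a proper edge coloring with $b$ colors, computable in polynomial time. Set the first coordinate of each $u$ to its color, route within each color by induction, and correct the first coordinate at the end.

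Split the constraints greedily into at most $2d$ classes, so that constraints in the same class share no variable, and route each class. Every constraint then has a walk joining the homes of its variables. Every point lies on at most $4d\ell$ of these walks.

**The quadratic form.** A *cell* is a product $F=F_1\times\dots\times F_\ell$ of nonempty subsets of $[b]$ with $\sum_t(|F_t|-1)\le2$. It is a point, an edge, a triangle on an axis-parallel line, or a square. A point lies in at most $\Delta=\ell^2b^2$ cells, and a cell has at most $8$ proper subcells.

A *label* of $F$ has two parts:

- a *key*, which is a map from $\{(t,a):t\in[\ell],\,a\in F_t\}$ to $[b]$;
- an assignment to the variables of the constraints whose walks meet $F$, satisfying all these constraints.

A label restricts to a label of each subcell. Our vectors are indexed by the labeled cells, whose number is $n\le s\Delta\cdot Cb^{\ell+2}\le Cs^2b^4$.

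Let $i$ be a labeled cell, and let $F$ be a cell that strictly contains the cell of $i$. Write $\mathcal E(i,F)$ for the set of labeled cells over $F$ that restrict to $i$. It has at most $Cb^2$ elements. Define

$$Q_{i,F}(x)=\Big(x_i-\sum_{j\in\mathcal E(i,F)}x_j\Big)^2+\sum_{\substack{j,j'\in\mathcal E(i,F)\\ j\ne j'}}x_jx_{j'},\qquad Q(x)=\sum_{(i,F)}Q_{i,F}(x).$$

Let $P(x)$ be the sum of the $x_i^2$ over labeled points. Fix a rational $\xi\in(0,1)$ with $24d\ell^23^\ell\xi<\rho/2$, and set $\beta=(\xi/(10\Delta))^2$. Let $H_0$ be the symmetric matrix of the form $\beta P-Q$.

Each index appears in at most $\Delta+8$ terms $Q_{i,F}$, so the absolute row sums of $H_0$ are at most $Cb^4$. Therefore

$$\|H_0\|\le Cb^4\sqrt n\le Csb^6.\tag{11}$$

**Lemma A.1.** *If the system is satisfiable, there is a completely positive $Y$ with $\langle H_0,Y\rangle=\beta s$ and $\|Y\|\le2^{\ell/2}\Delta$.*

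**Proof.** Fix a satisfying assignment. Together with a map $\chi:[\ell]\times[b]\to[b]$, it induces one label on each cell. Let $x^\chi$ be the indicator vector of these labels. Then $Q(x^\chi)=0$ and $P(x^\chi)=s$.

Take $Y=\mathbb E[x^\chi(x^\chi)^T]$ for a uniformly random $\chi$, so that $\langle H_0,Y\rangle=\beta s$. With $\chi'$ an independent copy, we have $\|Y\|^2=\mathbb E\langle x^\chi,x^{\chi'}\rangle^2$.

Let $B_t$ be the number of $a\in[b]$ with $\chi(t,a)=\chi'(t,a)$. The $B_t$ are independent and binomial with parameters $b$ and $1/b$, so $\mathbb EB_t^2\le2$. The two labelings agree at exactly $\prod_tB_t$ points, hence on at most $\Delta\prod_tB_t$ cells. Thus $\|Y\|^2\le2^\ell\Delta^2$. ■

For the converse, we first round a vector to a set. Given a set $S$ of labeled cells, let $S^0$ be the set of its labeled points, and define its *defect* by

$$\operatorname{def}(S)=\sum_{(i,F)}\Big|\,\mathbf 1_S(i)-|S\cap\mathcal E(i,F)|\,\Big|.$$

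**Lemma A.2.** *If $x\ge0$ and $Q(x)<\beta P(x)$, then some set $S$ satisfies $\operatorname{def}(S)<\xi|S^0|$.*

**Proof.** Let $S_\tau=\{i:x_i^2>\tau\}$, so that $\int_0^\infty|S_\tau^0|\,d\tau=P(x)$. We omit the argument $x$ from now on.

Fix a pair $(i,F)$. Let $v$ be the largest $x_j$ with $j\in\mathcal E(i,F)$, and let $w$ be the sum of the others. Both are $0$ if this set is empty. The second sum in $Q_{i,F}$ is at least $(v+w)^2-v(v+w)\ge w^2$. Hence $w^2\le Q_{i,F}$ and $|x_i-v|\le\sqrt{2Q_{i,F}}$. The contribution of this pair to $\int_0^\infty\operatorname{def}(S_\tau)\,d\tau$ is thus at most

$$|x_i^2-v^2|+w^2\le3x_i\sqrt{Q_{i,F}}+3Q_{i,F}.\tag{12}$$

We also have $\sum_{j\in\mathcal E(i,F)}x_j^2\le2x_i^2+2Q_{i,F}$. Applying this at one endpoint of each edge shows that the sum of the $x_j^2$ over labeled edges is at most $2\Delta P+2Q\le4\Delta P$. In every pair $(i,F)$, the cell of $i$ is a point or an edge, so $\sum_{(i,F)}x_i^2\le5\Delta^2P$.

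Summing (12) and using the Cauchy–Schwarz inequality gives

$$\int_0^\infty\operatorname{def}(S_\tau)\,d\tau\le7\Delta\sqrt{PQ}+3Q<10\Delta\sqrt\beta\,P=\xi\int_0^\infty|S_\tau^0|\,d\tau.$$

Some $S_\tau$ therefore has the required property. ■

**Lemma A.3.** *If some set $S$ satisfies $\operatorname{def}(S)<\xi|S^0|$, then the formula is satisfiable.*

**Proof.** Call $i\in S^0$ *regular* if, for every cell $F$ that strictly contains its point, $S\cap\mathcal E(i,F)$ has exactly one element and all restrictions of this element lie in $S$. We call this element the *lift* of $F$ at $i$.

The first requirement fails for at most $\operatorname{def}(S)$ labeled points. At most $\operatorname{def}(S)$ elements of $S$ have a restriction outside $S$, and each of them has at most four points. Hence at most $5\xi|S^0|$ elements of $S^0$ are irregular.

Two elements of $S^0$ are *linked* if they are the endpoints of a labeled edge in $S$. Linked labels agree on the variables that they both assign. If $i$ is regular over $u$ and $v$ is adjacent to $u$, then $i$ is linked to exactly one labeled point over $v$, which we denote by $i\cdot v$. We also set $i\cdot u=i$. Two facts follow.

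(a) *If $i$ is regular over $w$, and $u\ne v$ lie on an axis-parallel line through $w$, then $i\cdot u$ and $i\cdot v$ are linked.* Indeed, they are points of the lift of the cell $\{w,u,v\}$ at $i$.

(b) *Let $i,i'$ be regular and linked, over $u',v'$. Let $u,v$ be obtained from $u',v'$ by giving the same value to a coordinate on which they agree. Then $i\cdot u$ and $i'\cdot v$ are linked.* This is trivial if $u=u'$. Otherwise, the lift of the square $\{u',v',u,v\}$ at $i$ contains $i'$ and $i\cdot u$. Its fourth point is linked to both, and so it equals $i'\cdot v$.

Now choose $i_0\in S^0$ uniformly at random, and let $o$ be its point. For a point $u$, put $u^t=(u_1,\dots,u_t,o_{t+1},\dots,o_\ell)$. Set $i_0(u)=i_0$, and define $i_t(u)=i_{t-1}(u)\cdot u^t$ as long as $i_{t-1}(u)$ is regular. We say that $u$ is *reached* if $i_\ell(u)$ is defined.

For $j\in S^0$, let $\operatorname{def}_j$ be the sum of the terms of $\operatorname{def}(S)$ whose first index is $j$. It vanishes when $j$ is regular. We claim that, for a uniformly random $u$ independent of $i_0$,

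$$\mathbb P\big(i_t(u)=j\big)\le\frac{1+\operatorname{def}_j}{|S^0|}.\tag{13}$$

This holds for $t=0$. For $t\ge1$, the predecessor $i_{t-1}(u)$ is regular. It is either $j$ itself or the other endpoint of a labeled edge of $S$ at $j$ in direction $t$, which leaves at most $b+\operatorname{def}_j$ possibilities. By induction, each has probability at most $1/|S^0|$. Independently, $u_t$ takes the required value with probability $1/b$. This proves (13).

Summing (13) over the irregular $j$ shows that $i_t(u)$ is defined and irregular with probability at most $6\xi$. We can therefore fix $i_0$ so that at most $6\ell\xi s$ points are not reached.

Let $u$ and $v$ be reached points that differ only in coordinate $t$. Then $i_{t-1}(u)=i_{t-1}(v)$, so $i_t(u)$ and $i_t(v)$ are linked by (a). Applying (b) to the coordinates $t+1,\dots,\ell$ shows that $i_\ell(u)$ and $i_\ell(v)$ are linked.

Give each variable its value in $i_\ell(u)$ if its home $u$ is reached, and an arbitrary value otherwise. Consider a constraint whose walk visits only reached points. All labels along this walk satisfy the constraint and agree on its variables, so our assignment satisfies it too. The number of violated constraints is thus at most

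$$4d\ell\cdot6\ell\xi s\le24d\ell^23^\ell\xi N'<\rho N'/2.$$

There are at least $N'/2$ constraints, so less than a fraction $\rho$ of them is violated. Hence the formula is satisfiable. ■

**Proof of Proposition 5.2.** Let $H$ be $H_0$ divided by a rational upper bound $Csb^6$ from (11). It can be computed in polynomial time, and $n\le Cb^{2\ell+4}$.

If the formula is unsatisfiable, Lemmas A.2 and A.3 show that $x^THx\le0$ for all $x\ge0$. If it is satisfiable, let $Y^\star=Y/(2^{\ell/2}\Delta)$, with $Y$ as in Lemma A.1. Then $\|Y^\star\|\le1$ and

$$\langle H,Y^\star\rangle=\frac{\beta s}{Csb^6\cdot2^{\ell/2}\Delta}\ge c_0b^{-12},$$

since $\Delta=\ell^2b^2$ and $\beta$ is a constant multiple of $b^{-4}$. ■
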